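# Optimal Hardness of Shift Detection, Manifold Cleaning and Projection Pursuit for Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for embedding-based fine-tuning assume that source and target data are close and that off-manifold samples can be downweighted. We ask whether an efficient algorithm can check or enforce these assumptions when means and covariances reveal nothing. Fix any non-Gaussian distribution $A$ with mean zero and identity covariance. Under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm can distinguish a whitened data set having a projection close to $A$ from one in which every low-dimensional projection is close to Gaussian, both in distribution and in any fixed number of moments. The theorem extends to several domains or labels with arbitrary covariances. Consequently, for every Lipschitz loss, it is hard to beat the Gaussian value even when the best conceivable value is nearly attained. Efficient cleaning outperforms random deletion by at most a logarithmic factor in the worst case, and the Cauchy–Schwarz bound on the effect of reweighting is the best that can be certified, including its constant.

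## 1 Introduction

Adapting a language model to a specialized domain often involves reweighting its training examples. The HySim-LLM framework of Jaberi-Douraki, Sholehrasa, Xu and Ampadi Ramachandran [1] uses two kinds of weights. One measures similarity to the target domain, and the other measures distance to a manifold of clean embeddings. The analysis assumes a bound on the divergence between domains and access to the manifold. The suggested tools for obtaining them are kernel tests, principal component analysis (PCA), autoencoders and diffusion maps.

A guarantee for the whole pipeline needs a guarantee for these steps. Consider the favorable case in which the shift or the contamination is visible in a constant number of linear features. Polynomially many samples then suffice, and the difficulty is to find the features. This is the classical problem of projection pursuit. PCA solves it when the features have unusual variance. The question is what else an efficient algorithm can detect.

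We show that, in the worst case, no fixed non-Gaussian pattern in whitened data can be detected. There are two results:

1. a hardness theorem that hides arbitrary prescribed distributions in a projection, against the alternative that all projections are nearly Gaussian; and
2. limits, derived from it, on fitting projections, detecting shift, removing off-manifold samples and certifying robustness.

The lower bounds are quasi-polynomial and rest only on ETH. They concern worst-case data sets. They do not settle robust mean estimation when the *clean* data are promised to have bounded higher moments; Section 5 explains the gap.

## 2 Related Work

### Domain Adaptation and Distribution Shift

The bounds of Ben-David et al. [2] measure shift by how well a hypothesis class separates two domains. For halfspaces and arbitrary point sets, approximating this quantity is NP-hard [3]. Theorem 1 gives hardness against the more restrictive alternative that both domains look Gaussian in every direction.

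### Projection Pursuit and Hidden Structure

Under mild conditions, most projections of high-dimensional data are nearly Gaussian [4]. In contrast, a Gaussian sample with far fewer points than dimensions has projections close to any prescribed law [5]. Algorithmic thresholds for Gaussian samples are studied in [6].

When a hidden component is independent of a Gaussian background, a fixed moment discrepancy can be found in polynomial time under standard tail assumptions [7]. Superpolynomial lower bounds in that model therefore use special laws that nearly match a growing number of Gaussian moments [8, 9]. Our background is dependent, and the hidden law is arbitrary and fixed.

### Robust Cleaning and Certification

A data set is resilient if deleting a small fraction barely moves its mean [10]. The closest work to ours is that of Hopkins and Li [11], who prove hardness of certifying resilience and bounded moments under the Small-Set Expansion Hypothesis [12]. Their resilience theorem rules out certifying a shift of $0.4\sqrt\varepsilon$. We use ETH and obtain the exact threshold $\sqrt{\varepsilon/(1-\varepsilon)}$ for every fixed $\varepsilon\le1/2$. Hardt and Moitra [13] also use small-set expansion, for robust subspace recovery. On the positive side, fully sub-Gaussian distributions have efficiently certifiable moments [14].

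### Matrix Norms and Gaussian Chaos

Barak et al. [15] derive ETH-hardness of the $2\to4$ norm from the separability results of [16, 17], which are also our starting point. A large fourth moment can be carried by a negligible part of the data, so that gap does not prescribe the law of a projection. Reductions from smooth Label Cover [18] give tight hardness for particular norms, but allow the variance of a projection to vary across the data. Bhattiprolu [19] recently proved almost-polynomial inapproximability of subspace distortion, assuming that NP has no randomized quasi-polynomial algorithms. Theorem 1 controls the entire projected distribution on both sides of the gap.

Our analytic tool is the principle behind the fourth moment theorem of Nualart and Peccati [20]: a Gaussian chaos with small contractions is nearly Gaussian. We use a separability instance to force small contractions throughout a subspace.

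## 3 Mathematical Framework

### 3.1 Problem Setup

A *data set* $X$ is a finite list of vectors, identified with a uniformly random entry. It is *$\zeta$-white* if $\|\mathbb EX\|\le\zeta$ and $\|\mathbb EXX^\top-I\|_{\rm op}\le\zeta$. A law is *isotropic* if it has mean zero and identity covariance. We write $W_2$ for quadratic Wasserstein distance and $\|\cdot\|_2$ for the $L^2$ norm. Unmarked norms of vectors, matrices and tensors are Euclidean.

An algorithm is *fast* if it runs in time $\exp(O((\log s)^{2-c}))$ on inputs of length $s$, for some $c>0$. This includes polynomial time. ETH excludes $2^{o(n)}$-time algorithms for 3-SAT with $n$ clauses [21]. Our conclusions extend to randomized algorithms under randomized ETH.

For a Hermitian matrix $0\preceq M_0\preceq I$ on $\mathbb C^m\otimes\mathbb C^m$, let
$$h(M_0)=\max_{\|x\|=\|x'\|=1}\langle x\otimes x',M_0(x\otimes x')\rangle.$$
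The *best separable state* problem $\mathrm{BSS}_\delta$ is to distinguish $h(M_0)\ge1-\delta$ (yes) from $h(M_0)\le\delta$ (no). We use one hardness result.

**Fact (Harrow and Montanaro [17], building on [16]).** For every fixed $\delta>0$, 3-SAT with $n$ clauses reduces deterministically to $\mathrm{BSS}_\delta$ in time $2^{\sqrt n\,\mathrm{polylog}(n)}$.

Thus ETH excludes fast algorithms for $\mathrm{BSS}_\delta$, and for any problem to which it reduces in polynomial time.

### 3.2 Hermite Embeddings and Product Vectors

Let $g$ be a standard Gaussian vector in a Euclidean space $E$. Define the normalized Hermite tensors $H_j(g)\in\mathrm{Sym}^j(E)$ by
$$e^{\langle x,g\rangle-\|x\|^2/2}=\sum_{j\ge0}\frac{\langle x^{\otimes j},H_j(g)\rangle}{\sqrt{j!}}.$$
We use three standard properties [22].

- The map $(T_j)_j\mapsto\sum_j\langle T_j,H_j(g)\rangle$ is an isometry from $\bigoplus_j\mathrm{Sym}^j(E)$ onto $L^2$.
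- If $B$ is a linear isometric embedding into $E$, then $\langle B^{\otimes j}T,H_j(g)\rangle=\langle T,H_j(B^\top g)\rangle$.
- Wick's formula expresses $\mathbb E\prod_{i=1}^p\langle T_i,H_{j_i}(g)\rangle$ as $\prod_i(j_i!)^{-1/2}$ times a sum of tensor contractions. The sum runs over all perfect matchings of the tensor legs that never match two legs of the same factor.

Call $T\in\mathrm{Sym}^j(E)$ *$\tau$-mixed* if
$$|\langle T,a\otimes b\rangle|\le\tau\|T\|\|a\|\|b\|$$
for all $0<i<j$, $a\in E^{\otimes i}$ and $b\in E^{\otimes(j-i)}$. Equivalently, every nontrivial matrix flattening of $T$ has operator norm at most $\tau\|T\|$.

**Lemma 1.** Let $T_j\in\mathrm{Sym}^j(E)$ be $\tau$-mixed for $2\le j\le J$. Put $F=\sum_j\langle T_j,H_j(g)\rangle$ and $\sigma^2=\sum_j\|T_j\|^2$. For $G\sim N(0,\sigma^2)$ and every integer $p\ge1$,
$$|\mathbb EF^p-\mathbb EG^p|\le J^p(Jp)!\,\tau\sigma^p.$$

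**Proof.** Expand $\mathbb EF^p$ by Wick's formula. There are at most $J^p(Jp)!$ terms. Each corresponds to a multigraph on $p$ vertices with no loops or isolated vertices.

A component with two vertices joins two copies of the same $T_j$. Its $j!$ matchings contribute $\|T_j\|^2$ in total. Summing over degrees and over pairings of the vertices, the graphs whose components all have size two contribute exactly $\mathbb EG^p$.

Every other graph has a vertex $v$ with two distinct neighbors. Contract $v$ with one of them along all their common edges. These edges form a nonempty proper subset of the legs of $v$, so the resulting tensor has norm at most $\tau\sigma^2$. Merge the other vertices into it one at a time, always contracting all common edges. By Cauchy–Schwarz, each merge multiplies the norm by at most $\sigma$. The term is therefore at most $\tau\sigma^p$ in absolute value. ∎

**Lemma 2.** Fix a polynomial map $\Psi:\mathbb R^a\to\mathbb R^b$ and $C,\eta>0$. There exist an integer $Q$ and $\kappa>0$ with the following property. Let $Z$ be finitely supported and let $G$ be centered Gaussian with covariance at most $CI$. If
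$$|\mathbb E\langle\theta,Z\rangle^p-\mathbb E\langle\theta,G\rangle^p|\le\kappa\qquad(\|\theta\|\le1,\ p\le Q),$$
then $W_2(\Psi(Z),\Psi(G))\le\eta$.

**Proof.** Otherwise choose counterexamples $(Z_i,G_i)$ with $Q=i$ and $\kappa=1/i$. Pass to a subsequence on which the covariances of $G_i$ converge. By the method of moments and the Cramér–Wold theorem, $Z_i$ and $G_i$ converge in law to the same Gaussian. Each fixed moment is eventually bounded. Hence $\Psi(Z_i)$ and $\Psi(G_i)$ converge to a common limit in law and in second moment, and therefore in $W_2$. This is a contradiction. ∎

**Lemma 3.** For fixed $t$, one can construct in time $\mathrm{poly}(N)$ a data set in $\mathbb R^N$ whose moments of degree at most $t$ equal those of $N(0,I)$. We call it a *$t$-design*.

**Proof.** The averaging-set theorem of Seymour and Zaslavsky [23] gives, for every sufficiently large size, a list of real numbers with the first $t$ standard Gaussian moments. Fix such a list of size $2^w$. Its entries may be taken algebraic, since the moment conditions are polynomial equations over $\mathbb Q$.

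Take the smallest field of characteristic two with at least $\max(N,2^w)$ elements. Evaluate a uniformly random polynomial of degree less than $t$ at $N$ distinct points. Use the first $w$ bits of each value to select an entry of the list. The resulting coordinates are $t$-wise independent, so all moments of degree at most $t$ are correct. The sample space has size $O(N^t)$. ∎

We will twice use the following observation. Suppose an operator $M$ satisfies
$$\langle a\otimes b,M(a\otimes b)\rangle\le\delta\|a\|^2\|b\|^2\quad\text{for all }a,b.\tag{1}$$
Then (1) still holds when $a$ and $b$ have extra tensor factors on which $M$ acts trivially. To see this, expand the extra factors in orthonormal bases and sum (1) over the coefficients.

**Lemma 4.** An instance of $\mathrm{BSS}_\delta$ yields a real symmetric matrix $0\preceq M\preceq I$ on $\mathbb R^N\otimes\mathbb R^N$, with $N=m^4$, such that:

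- in the yes case, some unit $\phi\in\mathbb R^N$ has $\langle\phi\otimes\phi,M(\phi\otimes\phi)\rangle\ge1-2\delta$;
- in the no case, (1) holds.

**Proof.** Let $\mathbb H$ be the real Euclidean space of Hermitian $m\times m$ matrices. Identify $\mathbb H\otimes\mathbb H$ with the Hermitian operators on $\mathbb C^m\otimes\mathbb C^m$, and put
$$\mathcal M(T)=M_0^{1/2}TM_0^{1/2}.$$
This operator is self-adjoint with spectrum in $[0,1]$.

In the no case, take unit $a,b\in\mathbb H$ and $T=a\otimes b$. By Cauchy–Schwarz,
$$\langle T,\mathcal MT\rangle=\operatorname{Tr}\big((TM_0^{1/2})^2\big)\le\operatorname{Tr}\big(M_0(a^2\otimes b^2)\big)\le\delta.$$
The last step holds because $a^2$ and $b^2$ are positive semidefinite with trace one.

In the yes case, let $\psi=x\otimes x'$ attain $h(M_0)$ and put $\phi=xx^*\otimes x'x'^*$. Since $M_0^{1/2}\succeq M_0$,
$$\langle\phi,\mathcal M\phi\rangle=\langle\psi,M_0^{1/2}\psi\rangle^2\ge1-2\delta.$$

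Finally, set $\mathbb R^N=\mathbb H\otimes\mathbb H$. On $\mathbb R^N\otimes\mathbb R^N$, let $M$ act as $\mathcal M$ on the first factor of the first copy and the second factor of the second copy. Both claims follow, using the observation above in the no case. ∎

### 3.3 Theorem 1: Arbitrary Distributions Can Be Hidden in a Projection

We write embeddings as $k\times D$ matrices. For a unit vector $v\in\mathbb R^D$, the map $X\mapsto Xv$ is an orthogonal projection onto $k$ features. The index $y$ represents a domain, a label, or both.

**Theorem 1.** Fix positive integers $k,L,q$, an accuracy $\eta>0$, and centered laws $A_1,\dots,A_L$ on $\mathbb R^k$ with covariances $\Sigma_1,\dots,\Sigma_L$. For some $\delta>0$, there is a deterministic polynomial-time reduction from $\mathrm{BSS}_\delta$ that outputs rational data sets $X_1,\dots,X_L$ in $\mathbb R^{k\times D}$ with the following properties. Let $G_y$ be a $k\times D$ matrix with independent $N(0,\Sigma_y)$ columns.

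**(a)** In both cases, for all $y$ and $\|u\|\le1$, the first two moments of $\langle u,X_y\rangle$ are within $\eta$ of those of $\langle u,G_y\rangle$.

**(b)** In the yes case, there is a single unit vector $v$ such that
$$W_2(X_yv,A_y)\le\eta\quad\text{for all }y.$$

**(c)** In the no case, for all $y$, all $\|u\|\le1$ and all integers $1\le p\le q$,
$$|\mathbb E\langle u,X_y\rangle^p-\mathbb E\langle u,G_y\rangle^p|\le\eta.$$
Moreover, $W_2(UX_y,UG_y)\le\eta$ for every linear map $U:\mathbb R^{k\times D}\to\mathbb R^q$ of operator norm at most one.

Under ETH, no fast algorithm distinguishes the outputs in the two cases.

**Proof.** We work in exact arithmetic and treat rounding in Section 4. All constants below are independent of the instance.

**Step 1: Express the target laws through Gaussian variables.** Each $A_y$ can be approximated arbitrarily well in $W_2$ by the law of $f_y(b)$, where $b$ is uniform on $\mathbb F_2^r$ and $f_y$ has mean zero. Under this approximation the covariances converge. The moments of $\langle u,G_y\rangle$ then converge uniformly in $D$ and $\|u\|\le1$, and so do the laws of $UG_y$ in $W_2$. After decreasing $\eta$, we may therefore assume that $A_y$ is the law of $f_y(b)$.

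Put $\mathcal I=\mathbb F_2^r\setminus\{0\}$ and $R=|\mathcal I|$. Fourier expansion gives
$$f_y(b)=\sum_{a\in\mathcal I}\hat f_y(a)(-1)^{a\cdot b},\qquad \Sigma_y=\sum_{a\in\mathcal I}\hat f_y(a)\hat f_y(a)^\top.\tag{2}$$

Let $z=(z_i)_{i\in\mathcal I}$ be standard Gaussian. Let $\beta_i\in\{0,1\}$ indicate that $|z_i|$ exceeds its median. Then $b=\sum_i\beta_i\,i$ is uniform on $\mathbb F_2^r$, and
$$\chi_a(z):=(-1)^{a\cdot b}=\prod_{i:\,a\cdot i=1}(-1)^{\beta_i}.$$

Each factor is the same even, mean-zero function of its own variable. Every product has exactly $2^{r-1}$ factors; this is the constant-weight property of the simplex code. Hence the norm $c_j$ of the degree-$j$ Hermite part of $\chi_a$ does not depend on $a$. Also $c_0=c_1=0$ and $\sum_jc_j^2=1$.

Every Hermite monomial in $\chi_a$ involves exactly the variables $\{i:a\cdot i=1\}$, and these sets are distinct for distinct $a$. We can thus write
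$$\chi_a(z)=\sum_{j:\,c_j>0}c_j\langle e_{a,j},H_j(z)\rangle,$$
where, for each $j$, the tensors $(e_{a,j})_{a\in\mathcal I}$ are orthonormal in $\mathrm{Sym}^j(\mathbb R^R)$.

Fix a small $\gamma>0$. Choose a finite set $\mathcal J\subseteq\{j:c_j>0\}$ with $\sum_{j\in\mathcal J}c_j^2\ge1-\gamma$, and put $J=\max\mathcal J$. Define the polynomial map
$$\Psi_y(z)=\sum_{a\in\mathcal I}\hat f_y(a)\sum_{j\in\mathcal J}c_j\langle e_{a,j},H_j(z)\rangle.$$
For Gaussian $z$, orthogonality and (2) give
$$W_2(\Psi_y(z),A_y)^2\le\gamma\operatorname{Tr}\Sigma_y.\tag{3}$$

**Step 2: Build the data sets.** Take $M$ from Lemma 4. For $j\in\mathcal J$, let $K_j$ be the compression of $(I-M)\otimes I^{\otimes(j-2)}$ to $\mathrm{Sym}^j(\mathbb R^N)$. Let $V_j$ be the span of its eigenvectors with eigenvalue at most $\sqrt\delta$. Put
$$V=\bigoplus_{j\in\mathcal J}V_j,\qquad D=\dim V,$$
and identify $V$ with $\mathbb R^D$ by an orthonormal basis.

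Let $g$ be a $t$-design in $\mathbb R^R\otimes\mathbb R^N$, with $t\ge2J$ to be chosen. If $T\in\mathrm{Sym}^j(\mathbb R^N)$, then regrouping factors makes $e_{a,j}\otimes T$ a symmetric tensor over $\mathbb R^R\otimes\mathbb R^N$. For any $w=(w_j)\in\bigoplus_{j\in\mathcal J}\mathrm{Sym}^j(\mathbb R^N)$, define
$$\mathcal X_y(w)=\sum_{a\in\mathcal I}\hat f_y(a)\sum_{j\in\mathcal J}\langle e_{a,j}\otimes w_j,H_j(g)\rangle.\tag{4}$$
This is linear in $w$. Let $X_y$ be the $k\times D$ matrix of its restriction to $V$. There is one such matrix for each point of the design. Since $t\ge2J$, the Hermite isometry gives
$$\mathbb E\|\mathcal X_y(w)\|^2=\|w\|^2\operatorname{Tr}\Sigma_y.\tag{5}$$

For $u\in\mathbb R^{k\times D}$, we have
$$\langle u,X_y\rangle=\sum_{j\in\mathcal J}\langle T_j,H_j(g)\rangle,\qquad T_j=\sum_a e_{a,j}\otimes\big(u^\top\hat f_y(a)\big)_j.\tag{6}$$
By (2),
$$\sum_j\|T_j\|^2=\sum_a\|u^\top\hat f_y(a)\|^2=\operatorname{Tr}(u^\top\Sigma_yu)=\operatorname{Var}\langle u,G_y\rangle.\tag{7}$$
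There is no term of degree zero in (6). This proves (a), with equality.

**Step 3: The yes case.** Lemma 4 gives $\langle\phi^{\otimes j},K_j\phi^{\otimes j}\rangle\le2\delta$. The squared norm of the part of $\phi^{\otimes j}$ orthogonal to $V_j$ is therefore at most $2\sqrt\delta$.

Put $v_0=(c_j\phi^{\otimes j})_{j\in\mathcal J}$, and let $P$ be the projector onto $V$. Then $\|v_0\|\le1$ and $\|Pv_0\|^2\ge1-\gamma-2\sqrt\delta$. The unit vector $v=Pv_0/\|Pv_0\|$ satisfies
$$\|v-v_0\|^2\le2-2\|Pv_0\|\le2\gamma+4\sqrt\delta.\tag{8}$$

Let $B$ be the isometry $x\mapsto x\otimes\phi$. Since $e_{a,j}\otimes\phi^{\otimes j}=B^{\otimes j}e_{a,j}$, equation (4) gives
$$\mathcal X_y(v_0)=\Psi_y(B^\top g).$$
The vector $B^\top g\in\mathbb R^R$ has standard Gaussian moments through degree $t$. By Lemma 2, if $t$ is large enough, $\Psi_y(B^\top g)$ is within $\gamma$ in $W_2$ of $\Psi_y(z)$ for Gaussian $z$. Combining (3), (5) and (8),
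$$W_2(X_yv,A_y)\le\gamma+\sqrt{\operatorname{Tr}\Sigma_y}\left(\sqrt\gamma+\sqrt{2\gamma+4\sqrt\delta}\right).$$
This proves (b) for sufficiently small $\gamma$ and $\delta$.

In particular, $V=0$ is possible only in the no case. If it occurs, we instead output $\Sigma_y^{1/2}$ times a $t$-design in $\mathbb R^k$, with $D=1$. This satisfies (a) and, by Lemma 2, (c).

**Step 4: The no case.** We claim that every tensor $T_j$ in (6) is $2\delta^{1/4}$-mixed. Normalize it to a unit tensor $T$. Let $\widetilde M$ act as $M$ on the $\mathbb R^N$ parts of the first two legs, and trivially elsewhere. Since $T\in\mathrm{Sym}^j(\mathbb R^R)\otimes V_j$ and $0\preceq\widetilde M\preceq I$,
$$\|(I-\widetilde M)T\|^2\le\langle T,(I-\widetilde M)T\rangle\le\sqrt\delta.$$

Split the legs into two nonempty groups, and take unit tensors $a,b$ on the two groups. By symmetry of $T$, we may assume that the first two legs lie in different groups. Inequality (1), with extra factors, gives
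$$\|\widetilde M(a\otimes b)\|^2\le\langle a\otimes b,\widetilde M(a\otimes b)\rangle\le\delta.$$
Consequently,
$$|\langle T,a\otimes b\rangle|\le\|(I-\widetilde M)T\|+\|\widetilde M(a\otimes b)\|\le2\delta^{1/4},$$
which proves the claim.

If $t\ge Jp$, the $p$th moment of (6) is the same as for Gaussian $g$. Lemma 1 and (7) now give, for every $\|u\|\le1$,
$$|\mathbb E\langle u,X_y\rangle^p-\mathbb E\langle u,G_y\rangle^p|\le2J^p(Jp)!\,\|\Sigma_y\|_{\rm op}^{p/2}\,\delta^{1/4}.\tag{9}$$

Take $Q$ and $\kappa$ from Lemma 2 for the identity map on $\mathbb R^q$ and $C=1+\max_y\|\Sigma_y\|_{\rm op}$. We may assume $Q\ge q$ and $\kappa\le\eta$. Choose $t\ge JQ$, and choose $\delta$ so that (9) is at most $\kappa$ for all $p\le Q$. This proves the moment claim in (c). Applying (9) to $u=U^\top\theta$ and using Lemma 2 proves the Wasserstein claim.

The constants are chosen in the order $r,\gamma,\mathcal J,(Q,\kappa),t,\delta$, so there is no circular dependence. ∎

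**Many patterns at once.** The isotropic laws on $\mathbb R^k$ with $\mathbb E\|Z\|^4\le C$ form a compact set in $W_2$. Apply Theorem 1 to the product of the laws in a finite net of this set. It follows that one cannot efficiently distinguish data in which *every* such law approximately appears as a projection from data in which *only* the Gaussian does.

### 3.4 Theorem 2: Limits on Fitting, Shift Detection and Cleaning

Call a data set *$(q,\zeta)$-Gaussian* if it satisfies (c) with identity covariance and accuracy $\zeta$. Weights are functions $\omega$ from the entries of a data set to $[0,1]$.

Given efficiently computable Lipschitz losses $\ell_1,\dots,\ell_L$ on $\mathbb R^k$, the loss of a projection $U$ with $UU^\top=I_k$ is $L^{-1}\sum_y\mathbb E\ell_y(UX_y)$. Define
$$\mathrm{Best}=\frac1L\sum_y\inf_{Z\text{ isotropic}}\mathbb E\ell_y(Z),\qquad \mathrm{Gauss}=\frac1L\sum_y\mathbb E_{Z\sim N(0,I_k)}\ell_y(Z).$$

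A set $S$ of entries is an *$(\varepsilon,\zeta)$-outlier set* if some unit $u$ satisfies
$$\big\||\langle u,X\rangle|-\varepsilon^{-1/2}\mathbf1_S\big\|_2\le\zeta.$$
Thus, in mean square, the other entries lie near a hyperplane and the entries of $S$ lie at distance $\varepsilon^{-1/2}$ from it. For $\zeta$-white data, $S$ has mass $(1+O(\zeta))\varepsilon$.

Finally, the largest change in the centroid caused by deleting mass $\varepsilon$ is
$$\rho_\varepsilon(X)=\max_{\mathbb E\omega\ge1-\varepsilon}\left\|\frac{\mathbb E[\omega X]}{\mathbb E\omega}-\mathbb EX\right\|.$$

**Theorem 2.** Assume ETH. Fix $q\ge2$, $\zeta\in(0,1)$ and $\varepsilon\in(0,1/2]$. No fast algorithm performs any of the following tasks on all $\zeta$-white inputs.

1. **Fitting.** For fixed losses, given data on which some projection has loss at most $\mathrm{Best}+\zeta$, find a projection with loss at most $\mathrm{Gauss}-\zeta$.
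2. **Shift detection.** Distinguish two $(q,\zeta)$-Gaussian data sets from two data sets for which some halfspace contains at least $1-\zeta$ of the first and at most $\zeta$ of the second.
3. **Cleaning.** Fix $\alpha,\beta\in(0,1)$ with $\sqrt\beta>\sqrt{2\alpha\log(e/\alpha)}+\zeta$. Given data that have an $(\varepsilon,\zeta)$-outlier set, find weights with $\mathbb E(1-\omega)\le\alpha$ and $\mathbb E[(1-\omega)\mathbf1_S]\ge\beta\varepsilon$ for at least one such set $S$.
4. **Certification.** Output an upper bound on $\rho_\varepsilon(X)$ that is always valid and is at most $(1-\zeta)\sqrt{\varepsilon/(1-\varepsilon)}$ whenever $X$ is $(q,\zeta)$-Gaussian.

**Proof.** In each part, we apply Theorem 1 with $\eta$ sufficiently small and use the supposed algorithm to decide $\mathrm{BSS}_\delta$. We stop the algorithm at its time bound and reject malformed outputs.

*Part 1.* Choose isotropic $A_y$ within $\zeta/2$ of the infima defining $\mathrm{Best}$, and increase $q$ to at least $k$. In the yes case, (b) supplies a projection with loss at most $\mathrm{Best}+\zeta$. In the no case, (c) shows that every projection has loss at least $\mathrm{Gauss}-\zeta/2$. Evaluating the returned projection decides the instance.

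*Part 2.* For $0<\lambda\le1/2$, put $a=\sqrt{\lambda/(1-\lambda)}$. Let $Z_\lambda$ equal $a$ with probability $1-\lambda$ and $-1/a$ otherwise. This variable is isotropic. Take $A_1$ and $A_2$ to be the laws of $Z_\lambda$ and $-Z_\lambda$, with $\lambda=\zeta/2$. In the yes case, Chebyshev's inequality bounds both $\Pr(X_1v\le0)$ and $\Pr(X_2v>0)$ by $\lambda+\eta^2/a^2\le\zeta$. In the no case, both data sets are $(q,\zeta)$-Gaussian.

*Part 3.* Let $A$ equal zero with probability $1-\varepsilon$ and $\pm\varepsilon^{-1/2}$ with probability $\varepsilon/2$ each. In the yes case, rounding $|Xv|$ to the nearer of $0$ and $\varepsilon^{-1/2}$ produces an outlier set. If the algorithm succeeds, then $w=1-\omega$ satisfies
$$\|\mathbb E[wXX^\top]\|_{\rm op}^{1/2}\ge\sqrt\beta-\zeta,\tag{10}$$
by the triangle inequality in $L^2$.

For the no case, let $G\sim N(0,1)$ be jointly distributed with any $w\in[0,1]$ having $\mathbb Ew\le\alpha$. Use $\Pr(G^2>x)\le e^{-x/2}$ and put $x_0=2\log(1/\alpha)$. Then
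$$\mathbb E[wG^2]\le\alpha x_0+\int_{x_0}^\infty e^{-x/2}\,dx=2\alpha\log(e/\alpha).$$
Coupling each unit projection of $X$ to $G$ by (c) gives
$$\|\mathbb E[wXX^\top]\|_{\rm op}^{1/2}\le\sqrt{2\alpha\log(e/\alpha)}+\eta.\tag{11}$$
For small $\eta$, one eigenvalue computation separates (10) from (11).

*Part 4.* Use $Z=Z_\varepsilon$, so that $a=\sqrt{\varepsilon/(1-\varepsilon)}$. In the yes case, couple a random entry of $X$ to $Z$ so that $\|Xv-Z\|_2\le\eta$. Give each entry the conditional probability of $Z=a$ as its weight. Then $\mathbb E\omega=1-\varepsilon$ and
$$\mathbb E[\omega\,Xv]=\mathbb E[\mathbf1_{Z=a}Xv]\ge(1-\varepsilon)a-\eta.$$
Hence $\rho_\varepsilon(X)\ge a-3\eta>(1-\zeta)a$, and every valid bound exceeds $(1-\zeta)a$. In the no case, the algorithm returns at most $(1-\zeta)a$. ∎

### 3.5 Implications for Embedding-Based Pipelines

**Sharpness.** No projection of isotropic data has loss below $\mathrm{Best}$, so Part 1 allows the strongest possible promise. It applies in particular to the distance from a fixed manifold in $\mathbb R^k$, the type of cleaning score used in [1].

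In Part 3, random deletion of an $\alpha$ fraction of the data removes an $\alpha$ fraction of the outliers. As $\zeta\to0$, no fast algorithm can guarantee more than $2\alpha\log(e/\alpha)$.

In Part 4, Cauchy–Schwarz gives, for every isotropic data set,
$$\rho_\varepsilon(X)\le\max_{\mathbb E\omega\ge1-\varepsilon}\frac{\sqrt{\operatorname{Var}\omega}}{\mathbb E\omega}\le\sqrt{\frac{\varepsilon}{1-\varepsilon}}.$$
The hardness threshold thus matches a bound that needs no computation. On $(q,\zeta)$-Gaussian data, the true value is only $O(\varepsilon\sqrt{\log(1/\varepsilon)}+\zeta)$, by (11) and Cauchy–Schwarz.

**A spectral form of small-set expansion.** Use the exactly isotropic data for $Z_\varepsilon$. Let $\Pi$ be the orthogonal projector onto the affine functions of $X$, viewed as functions on the data entries.

In the yes case, round $Xv$ to the nearer of $a$ and $-1/a$, and let $S$ be the entries rounded to $-1/a$. Then $\mathbf1_S$ is within $\eta\sqrt\varepsilon$ in $L^2$ of the affine function $(a-Xv)/(a+1/a)$, whose mean is $\varepsilon$. As $\eta\to0$, the mass of $S$ tends to $\varepsilon$ and $\|\Pi\mathbf1_S\|_2/\|\mathbf1_S\|_2$ tends to one.

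In the no case, (11) and duality show that every $f$ supported on mass at most $\alpha$ satisfies
$$\|\Pi f\|_2\le\left(\sqrt\alpha+\sqrt{2\alpha\log(e/\alpha)}+\eta\right)\|f\|_2.$$
The gap conjectured in [12] is therefore ETH-hard when the random-walk matrix is replaced by a projector, which may have negative entries. The same gap excludes every constant-factor approximation to sparse PCA.

## 4 Algorithmic Implementation

### Algorithm 1: Construction of the Hard Data Sets

**Input:** an instance $M_0$ of $\mathrm{BSS}_\delta$. The constants and tensors from Step 1 are fixed in advance.

1. Form the real operator $M$ of Lemma 4.
2. For each $j\in\mathcal J$, diagonalize $K_j$ and retain the eigenvectors with eigenvalue at most $\sqrt\delta$.
3. Enumerate a $t$-design in $\mathbb R^R\otimes\mathbb R^N$.
4. For every design point and every $y$, evaluate (4) on the retained eigenvectors.
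5. Round the entries and output the resulting matrices.

We have $D\le JN^J$, and each data set has $O((RN)^t)$ entries. The output therefore has polynomial size.

The only discontinuous operation is selecting eigenvectors. It suffices to use an orthonormal eigenbasis of a positive semidefinite matrix within $\delta$ of $K_j$ in operator norm, which approximate diagonalization provides in polynomial time. This at most doubles the bounds $2\sqrt\delta$ in Step 3 and $\sqrt\delta$ in Step 4, and is absorbed by decreasing $\delta$.

The other operations are a matrix square root and evaluations of polynomials of fixed degree. All entries are bounded by $\mathrm{poly}(N)$. Computing them to $O(\log N)$ bits, with a large enough constant, changes every moment and Wasserstein distance in Theorem 1 by at most $\eta/2$. Running the exact construction with accuracy $\eta/2$ thus gives the rational data sets claimed.

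## 5 Future Work

### 5.1 Estimation with a Promise on the Clean Data

Hopkins and Li [11, Question 1.4] ask whether bounded higher moments of the clean distribution permit efficient mean estimation with error $o(\sqrt\varepsilon)$. Theorem 2 rules out certifying the resilience that would justify such a bound. It does not answer their question: our yes instances may have other heavy-tailed directions, so removing one outlier set need not leave a light-tailed distribution.

### 5.2 The Exact Running Time

Any stronger lower bound for best separable state transfers through Theorem 1. Conversely, a quasi-polynomial algorithm for detecting even one fixed non-Gaussian law would give one for $\mathrm{BSS}_\delta$. By the error reduction in [17], this would imply $\mathsf{QMA}(2)\subseteq\mathsf{EXP}$, which is open. It also remains to determine whether the projector in Section 3.5 can be replaced by the random walk on a graph.

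## 6 Conclusion

Under ETH, any fixed non-Gaussian isotropic distribution can be hidden in a projection of whitened data, against the alternative that all low-dimensional projections are nearly Gaussian. This yields optimal worst-case gaps for fitting projections, detecting shift and certifying resilience, and a nearly optimal limit on cleaning. An end-to-end guarantee for embedding-based adaptation therefore needs an assumption that makes the relevant structure findable, such as a spectral gap or an independent Gaussian background.
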